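# Two Entropies Determine the Communication Complexity of Distributed Matrix Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $s$ machines holds a matrix from a known set $K$ of symmetric $d\times d$ matrices, and the machines want the average of their inputs up to error $\varepsilon$. Covariance sketches, frequency and quantile summaries, and range counting are all instances. We determine the randomized communication complexity of this task in the blackboard model for every $K$, $s$ and $\varepsilon$. For error in the spectral norm it is

$$\max_{1\le t\le s}\ t\,\big[H(\varepsilon t)+G(\varepsilon\sqrt t)\big],$$

up to a factor $\mathrm{polylog}(sd)$ and a constant factor in $\varepsilon$. Here $H$ is the metric entropy of $K$, which is the size of the best centralized sketch, and $G$ is the largest entropy of $K$ over a family of Euclidean seminorms. The formula extends to all Schatten $p$-norms with $p\ge2$. For linear queries, it implies that sketch size alone determines the communication. For matrices, two problems with the same sketch size can differ in cost by a factor $\sqrt s$. We also obtain nearly tight bounds for covariance sketch at every row sparsity. The dense case answers the main open question of Huang, Lin, Zhang and Zhang (2021).

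**Keywords:** Matrix Sketching, Communication Complexity, Metric Entropy, Distributed Mean Estimation, Mergeable Summaries

## 1. Introduction

Many summaries of large data sets approximate a sum. A histogram adds up indicator vectors, and a covariance matrix adds up outer products. When the data is spread over $s$ machines, each machine can sketch its own part and send the result, at a total cost of $s$ times the sketch size.

Randomization sometimes does better, because independent errors partly cancel. A saving of about $\sqrt s$ is known for frequencies and quantiles, and Huang et al. (2021) obtained one for covariance sketch. They also proved that deterministic protocols cannot obtain it, and asked whether randomized ones can save more. Behind this lies a general question: given a class of inputs, how much communication does its distributed sketch need, and which property of the class decides it? We answer this question for every class of matrices.

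**Distributed averaging.** Machine $i$ holds a matrix $X_i$ from a known set $K$, and the goal is to approximate $\frac1s\sum_iX_i$. We assume no convexity or other structure of $K$. Positive semidefinite matrices of trace at most one give covariance sketch. Subsets of these express knowledge about the rows, such as sparsity. Diagonal matrices give vector problems in $\ell_p$, and hence every finite family of linear queries.

**Distributed models.** In the *blackboard model*, all machines see every message and share random coins. The board and the coins determine the next speaker and the final output. The cost is the worst-case number of bits written. In the *coordinator model*, machines exchange private messages with a coordinator that has no input. Our lower bounds hold on the blackboard with any number of rounds, so they hold in both models. Our general algorithm uses the blackboard. A one-round variant needs no broadcast and is nearly optimal whenever $G$ and $H$ are comparable. Local computation is unrestricted, and we make no claim about running time.

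### 1.1 Preliminaries and Notation

Throughout, $s,d\ge2$, $p\in[2,\infty]$, and $\log$ has base two. We put

$$\alpha=1-1/p,\qquad L=\lfloor\log d\rfloor+1,\qquad J=\lceil\log s\rceil .$$

The Schatten norm $\|X\|_p$ is the $\ell_p$ norm of the singular values of $X$. Thus $\|X\|_\infty$ is the spectral norm. We write $\|X\|_F$ for the Frobenius norm. Projectors are orthogonal, and $\sigma_i$ denotes independent uniform signs. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(sd/\varepsilon)$.

For positive semidefinite $W$ and symmetric $V_1,\dots,V_n$,

$$\|W\|_{p/2}\le\|W\|_\infty^{1-2/p}(\operatorname{tr}W)^{2/p},\tag{1}$$

$$\Big\|\sum_iV_i^2\Big\|_{p/2}\ge n^{2/p}\min_i\|V_i\|_p^2.\tag{2}$$

The second inequality follows from $\operatorname{tr}(W+W')^r\ge\operatorname{tr}W^r+\operatorname{tr}W'^r$, valid for $W,W'\succeq0$ and $r\ge1$ (McCarthy, 1967).

For a list $F=(F_1,\dots,F_t)$ of $d\times d$ matrices, define

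$$v(F)=\Big\|\frac1t\sum_iF_i^TF_i\Big\|_{p/2}^{1/2}.$$

This is $t^{-1/2}$ times the Schatten $p$-norm of the stacked matrix $[F_1;\dots;F_t]$. Hence $v$ satisfies the triangle inequality, and multiplying all $F_i$ on either side by a projector does not increase it.

We use the following published inequalities.

**Lemma 1 (Matrix Khintchine; Lust-Piquard, 1986; Pisier, 1998)** *There is $\kappa\ge1$ with $\kappa=O(\sqrt L)$ such that $\mathsf E\|\sum_i\sigma_iV_i\|_p\le\kappa\|\sum_iV_i^2\|_{p/2}^{1/2}$ for all symmetric $d\times d$ matrices $V_i$.*

The usual statement has constant $O(\sqrt p)$. For $p>L$, the Schatten $p$- and $L$-norms agree within a factor of two.

**Lemma 2 (Tropp, 2012)** *Let $W_1,\dots,W_q$ be i.i.d. symmetric $d\times d$ matrices with average $\bar W$.*

*(a) If $0\preceq W_1\preceq bI$ and $\mathsf EW_1=I$, then $\Pr[\lambda_{\min}(\bar W)\le\frac12]\le d\,e^{-q/(8b)}$.*

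*(b) If $\mathsf EW_1=0$, $\|W_1\|_\infty\le1$ and $\|\mathsf EW_1^2\|_\infty\le b$, then $\Pr[\|\bar W\|_\infty\ge x]\le2d\exp\big(-\frac{qx^2/2}{b+x/3}\big)$.*

We also use the Gilbert–Varshamov bound: $\{\pm1\}^n$ contains at least $e^{n/8}$ vectors with pairwise Hamming distance at least $n/4$. We call such a set a *code*.

### 1.2 Problem Definitions

Let $K$ be a nonempty bounded set of real symmetric $d\times d$ matrices.

**Definition 3** *In the averaging problem, machine $i$ holds $X_i\in K$. The output is a symmetric matrix $\hat X$ with $\|\hat X-\frac1s\sum_iX_i\|_p\le\varepsilon$. We write $\mathrm{CC}_s(\varepsilon)$ for the least cost of a blackboard protocol that succeeds with probability at least $0.9$ on every input, and $\mathrm{CC}^{\det}_s(\varepsilon)$ for the deterministic cost.*

A *$\delta$-net* is a subset of $K$ that has a point within distance $\delta$ of every point of $K$. A maximal subset with pairwise distances above $\delta$ is a $\delta$-net. A subset with pairwise distances above $2\delta$ is no larger than any $\delta$-net.

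**Definition 4** *The entropy $H(\delta)$ is the logarithm of the size of a smallest $\delta$-net for $\|\cdot\|_p$. For a projector $P$ of rank $m\ge1$, let*

$$|X|_P=m^{1/p-1/2}\,\|XP\|_F .$$

*The projected entropy $G(\delta)$ is the maximum over $P$ of the logarithm of the size of a smallest $\delta$-net for $|\cdot|_P$.*

Up to a factor of two in $\delta$, $H(\delta)$ is the number of bits in an optimal sketch of one input. For the spectral norm, $G(\delta)$ is the number of bits needed if the sketch only has to approximate $Xy$ in mean square over the unit vectors $y$ of a subspace known in advance.

The matrix $m^{2/p-1}P$ has norm one in the dual of $\|\cdot\|_{p/2}$. So for symmetric $V_i$,

$$\sum_i|V_i|_P^2\le\Big\|\sum_iV_i^2\Big\|_{p/2}.\tag{3}$$

In particular $|X|_P\le\|X\|_p$ and $G\le H$. Both entropies are nonincreasing. Their values are $0$ or at least $1$, so rounding up at most doubles them.

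### 1.3 Previous Results

A covariance sketch of a matrix $A$, whose rows are partitioned among the machines, is a matrix $B$ with $\|A^TA-B^TB\|_\infty\le\varepsilon\|A\|_F^2$. Merging Frequent Directions sketches (Liberty, 2013) sends $O(sd/\varepsilon)$ numbers, and row sampling (Drineas et al., 2006) sends $O(s+d/\varepsilon^2)$. Huang et al. (2021) achieved $O(\sqrt{s\log d}\,d/\varepsilon)$ words. They proved a deterministic lower bound of $\Omega(sd/\varepsilon)$ bits for $d\ge1/\varepsilon$ and left the randomized complexity open.

For frequencies and quantiles, the cost is about $\sqrt s/\varepsilon$ when $s\le\varepsilon^{-2}$ (Huang et al., 2012; Woodruff and Zhang, 2012). Huang and Yi (2017) bounded the cost of $\varepsilon$-approximations of range spaces in terms of discrepancy. Suresh et al. (2017) studied averaging over the Euclidean ball. For an arbitrary $K$, the immediate bounds are $\Omega(H(2\varepsilon))$ and $O(sH(\varepsilon))$, which are a factor $s$ apart.

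### 1.4 Our Contributions

With $t$ ranging over integers, define

$$\Phi_s(\varepsilon)=\max_{1\le t\le s}t\,\big[H(\varepsilon t^{\alpha})+G(\varepsilon\sqrt t)\big],\qquad \Psi_s(\varepsilon)=\max_{1\le t\le s}t\,H(\varepsilon\sqrt t).$$

**Theorem 5 (Main theorem)** *For every $K$, every $p\in[2,\infty]$, every $s\ge2$ and every $\varepsilon>0$,*

$$\tfrac18\,\Phi_s(17\varepsilon)\ \le\ \mathrm{CC}_s(\varepsilon)\ \le\ O(\log^6s\,\log^5d)\cdot\Phi_s(\varepsilon/2).$$

*The implied constant is absolute.*

The shift in $\varepsilon$ matters only through the size of a single sketch. Indeed, replacing $t$ by $\lfloor t/34^2\rfloor$ when $t\ge34^2$ shows that $\Phi_s(\varepsilon/2)=O(\Phi_s(17\varepsilon)+H(\varepsilon/2))$.

The two terms correspond to those of Rosenthal's inequality (Rosenthal, 1970). A sum of independent errors is large if its individual terms are large, or if their variances accumulate in a common subspace. Preventing the first costs $H$, and preventing the second costs $G$. The theorem says that nothing else has to be paid for, even though the relevant subspace depends on all inputs and no machine knows it.

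Table 1 lists the consequences.

| Inputs and norm | Randomized cost in bits | Reference |
|---|---|---|
| Any $K$, Schatten $p\ge2$ | $\Phi_s(\varepsilon)$ | Theorem 5 |
| Any $d$ linear queries, maximum error | $\Psi_s(\varepsilon)$ | Theorem 11 |
| Covariance sketch, $\phi$-sparse rows | $\min\{\sqrt{s\phi d}/\varepsilon,\ \phi/\varepsilon^2,\ sd^2\}$ | Theorem 13 |
| Covariance sketch, dense rows | $\min\{\sqrt s\,d/\varepsilon,\ d/\varepsilon^2,\ sd^2\}$ | Theorem 13 |
| Covariances of $2^k$ incoherent directions, $s\le\varepsilon^{-2}$ | $(k+\sqrt s)/\varepsilon$ | Theorem 14 |

*Table 1: Matching upper and lower bounds, up to logarithmic factors and constant factors in $\varepsilon$. The upper bounds of Theorem 13 use an additional $O(s)$ words.*

The third row shows that the dependence on $s$ achieved by Huang et al. (2021) is optimal, and that sparse rows save a further factor $\sqrt{d/\phi}$. The last row shows that both terms of $\Phi_s$ are needed and that the sketch size does not determine the cost.

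### 1.5 Other Related Work

Zhang et al. (2013) and Braverman et al. (2016) proved communication lower bounds for statistical estimation. The former work includes a bound by the metric entropy of the output. Recent papers treat compressors that exploit similar inputs (Vardhan and Mazumdar, 2026), covariance estimation with split columns (Tan and Han, 2026), and estimation of the norm of a sum (Woodruff et al., 2026).

Several ingredients of our proofs are borrowed.

- Combining the independence of inputs given a transcript with anti-concentration follows Woodruff and Zhang (2012).
- Splitting a mean estimation problem along a chain of nets is the Chaining Mechanism of Błasiok et al. (2019), designed for private query release.
- Random halving is standard for summaries (Agarwal et al., 2013; Huang and Yi, 2017). Using control variates at several sample sizes is the idea of multilevel Monte Carlo (Giles, 2008).
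- Huang et al. (2021) treat a top subspace separately and sample the remainder.

The new algorithmic step is the deflation procedure of Section 3.3. It makes the variance small in all directions at a price governed by $G$.

## 2. The Lower Bound

### 2.1 Rectangles and Anti-Concentration

A deterministic blackboard protocol of cost $b$ partitions its inputs into at most $2^b$ product sets, called rectangles, and its output is constant on each (Kushilevitz and Nisan, 1997). The next lemma shows that the sum varies too much on a large rectangle.

**Lemma 6** *For symmetric $A,V_1,\dots,V_n$, with the $V_i$ not all zero,*

$$\Pr\Big[\Big\|A+\sum_i\sigma_iV_i\Big\|_p>\frac13\Big\|\sum_iV_i^2\Big\|_{p/2}^{1/2}\Big]\ge\frac14 .$$

**Proof** Let $W=\sum_iV_i^2$. Choose $\rho\succeq0$ of dual norm one with $\operatorname{tr}(\rho W)=\|W\|_{p/2}$, and put

$$\xi=\Big\|\Big(A+\sum_i\sigma_iV_i\Big)\rho^{1/2}\Big\|_F^2 .$$

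Then $\xi\le\|A+\sum_i\sigma_iV_i\|_p^2$ and $\mathsf E\xi\ge\|W\|_{p/2}$.

The variable $\xi$ is a sum of squares of affine functions $\ell$ of the signs, and each satisfies $\mathsf E\ell^4\le3(\mathsf E\ell^2)^2$. By Cauchy–Schwarz, $\mathsf E\xi^2\le3(\mathsf E\xi)^2$. The Paley–Zygmund inequality gives $\Pr[\xi>\mathsf E\xi/9]\ge(8/9)^2/3>1/4$. ■

### 2.2 Proof of the Lower Bound

**Lemma 7** *Let $t\le s$, and let $S\subseteq K$ be finite. Suppose that one of the following holds:*

1. *$\|X-X'\|_p\ge17\varepsilon t^\alpha$ for all distinct $X,X'\in S$;*
2. *for some projector $P$, $|X-X'|_P\ge17\varepsilon\sqrt t$ for all distinct $X,X'\in S$.*

*Then averaging costs at least $\frac t4\log|S|$ bits, even if all inputs lie in $S$.*

**Proof** Assume $|S|\ge2$. Form $t$ groups of $g=\lfloor s/t\rfloor\ge s/(2t)$ machines. All machines of group $i$ receive the same matrix $X_i$, where the $X_i$ are independent and uniform in $S$. The remaining machines receive a fixed element of $S$.

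Treat each group as one player. A protocol for averaging then estimates $\sum_{i\le t}X_i$ with error at most $\varepsilon s/g\le2\varepsilon t$. Fix its coins so that it fails with probability at most $0.1$ on this distribution, and suppose that its cost is $b<\frac t4\log|S|$.

With probability at least $1/2$, the input lies in a rectangle of size at least $|S|^t2^{-b-1}$. We claim that such a rectangle has fewer than $t/2$ singleton sides. If $b=0$, it has none. If $b\ge1$ and it has $z$ of them, then $z\log|S|\le b+1\le2b<\frac t2\log|S|$.

Condition on such a rectangle. The $X_i$ are now independent and uniform on its sides. On each of the $n>t/2$ other sides, generate $X_i$ by choosing a uniform pair of distinct elements and then one member of the pair. Condition on the pairs as well. The error of the estimate has the form $A+\sum_{i\le n}\sigma_iV_i$, where $V_i$ is half the difference of a pair.

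Using (2) in the first case and (3) in the second,

$$\Big\|\sum_iV_i^2\Big\|_{p/2}^{1/2}\ge\frac{17\,\varepsilon t}{2\sqrt2}>6\varepsilon t .$$

By Lemma 6, the error exceeds $2\varepsilon t$ with conditional probability at least $1/4$. The protocol therefore fails with probability at least $1/8$, a contradiction. ■

Apply the lemma to maximal separated subsets of $K$. For every $t\le s$ we get

$$\mathrm{CC}_s(\varepsilon)\ge\frac t4\max\big\{H(17\varepsilon t^\alpha),\,G(17\varepsilon\sqrt t)\big\},$$

which proves the first inequality of Theorem 5.

## 3. Randomized Algorithms

Write $\Phi=\Phi_s(\varepsilon)$. We give a protocol with error $2\varepsilon$ and cost $O(J^6L^5)\Phi$. Replacing $\varepsilon$ by $\varepsilon/2$ then proves the second inequality of Theorem 5.

**Main idea.** We split each input into layers. Within a layer, we discard half of the machines at random, and repeat until the survivors can afford to write their matrices in full.

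Before each halving we construct public approximations $Y_i$ to the matrices $Z_i$ of the active machines, so that only the residuals $Z_i-Y_i$ contribute error. We cannot afford to make each residual small. It suffices, however, that their average square is small.

To achieve this, all machines describe their matrices on one common subspace, which costs $G$ each. The errors of these descriptions may accumulate on another subspace. A small sample of machines reveals that subspace, and a trace bound shows that its dimension is less than half that of the previous one. The process therefore stops after at most $L$ rounds.

### 3.1 Layers and Messages

Pad the number of machines to $2^J<2s$ with dummy machines that hold a fixed public element of $K$. Their messages are known and need not be written.

For $0\le j\le J$ let $\delta_j=\varepsilon2^{\alpha j}$. Fix a smallest $\delta_j$-net for $\|\cdot\|_p$, and let $\pi_j(X)$ be a nearest net point to $X$, with ties broken by a fixed rule. Then

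$$\pi_0(X)=\pi_J(X)+\sum_{j<J}z_j(X),\qquad z_j(X)=\pi_j(X)-\pi_{j+1}(X),$$

and $\|z_j(X)\|_p\le3\delta_j$.

Every machine writes $\pi_J(X_i)$, at total cost at most $2sH(\varepsilon s^\alpha)\le2\Phi$. It remains to estimate the average of each layer.

Fix $j<J$, and put $u=2^j<s$ and $Z_i=z_j(X_i)$. There are two kinds of message.

*Full message.* Machine $i$ names $\pi_j(X_i)$ and $\pi_{j+1}(X_i)$, which reveals $Z_i$. The length is at most

$$4H(\varepsilon u^\alpha)\le4\Phi/u.\tag{4}$$

*Short message for $(P,\gamma)$.* Fix a smallest $\gamma$-net for $|\cdot|_P$. Machine $i$ names the net points nearest to $\pi_j(X_i)$ and to $\pi_{j+1}(X_i)$, using at most $4G(\gamma)$ bits. By a fixed rule, everyone then chooses some $X^*\in K$ that would have produced the same message, and sets $Z_i^*=z_j(X^*)$. The triangle inequality gives

$$|Z_i-Z_i^*|_P\le4\gamma,\qquad\|Z_i-Z_i^*\|_p\le6\delta_j.\tag{5}$$

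Decoding to a possible value of the layer is what ensures the second bound.

### 3.2 Learning Second Moments from a Sample

The projector in the next lemma may depend on the sample.

**Lemma 8** *Let $E_1,\dots,E_t$ be symmetric with $\|E_i\|_p\le\Delta$, where $\Delta>0$, and let $M=\frac1t\sum_iE_i^2$. Let $u\ge1$ and $0<\beta<1$. Let $\hat M$ be the average of $E_i^2$ over $q=\lceil16u\ln(dL/\beta)\rceil$ independent uniform indices. With probability at least $1-\beta$, every projector $Q$ satisfies*

$$\|QMQ\|_{p/2}\le L\big(2\|Q\hat MQ\|_{p/2}+\Delta^2u^{2/p-1}\big).$$

**Proof** The $n$th largest eigenvalue of $E_i^2$ is at most $\Delta^2n^{-2/p}$. For $0\le a<L$, let $W_{i,a}$ be the part of the spectral decomposition of $E_i^2$ with indices $2^a\le n<2^{a+1}$. With $b_a=\Delta^22^{-2a/p}$,

$$E_i^2=\sum_aW_{i,a},\qquad0\preceq W_{i,a}\preceq b_aI,\qquad\operatorname{tr}W_{i,a}\le2^ab_a .$$

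Let $M_a$ and $\hat M_a$ be the full and sampled averages of $W_{i,a}$, and put $\theta_a=b_a/u$. For uniform $i$, the matrix

$$(M_a+\theta_aI)^{-1/2}(W_{i,a}+\theta_aI)(M_a+\theta_aI)^{-1/2}$$

is positive semidefinite, has mean $I$, and has spectral norm at most $u+1\le2u$. By Lemma 2(a), with probability at least $1-\beta/L$,

$$M_a\preceq2\hat M_a+\theta_aI\preceq2\hat M+\theta_aI .$$

Assume that this holds for all $a$, and fix $Q$. Let $x_n$ and $y_n$ be the eigenvalues of $QM_aQ$ and $Q\hat MQ$ in decreasing order. Monotonicity of eigenvalues gives $x_n\le2y_n+\theta_a$, and hence

$$x_n\le2y_n+\min\{\theta_a,x_n\}.$$

The sequence $\min\{\theta_a,x_n\}$ has maximum at most $\theta_a$ and sum at most $2^ab_a$. By (1), its $\ell_{p/2}$ norm is at most $\theta_a^{1-2/p}(2^ab_a)^{2/p}=\Delta^2u^{2/p-1}$. Therefore

$$\|QM_aQ\|_{p/2}\le2\|Q\hat MQ\|_{p/2}+\Delta^2u^{2/p-1}.$$

Summing over $a$ proves the lemma. ■

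### 3.3 Deflation

Set $\beta=1/(20J^2L)$, and let $q$ be as in Lemma 8 with $u=2^j$.

---
**Algorithm 1** $\mathsf{Deflate}(U,\gamma)$ in layer $j$, for a set $U$ of active machines.

1. Set $P=I$, and $Y_i=0$ for $i\in U$.
2. If $P=0$, return $(Y_i)_{i\in U}$. Otherwise let $m=\operatorname{rank}P$ and $Q=I-P$.
3. Each $i\in U$ writes its short message for $(P,\gamma)$. Define $D_i=Z_i-Z_i^*$ and $E_i=D_i-QD_iQ$.
4. Update $Y_i\leftarrow QY_iQ+Z_i^*-QZ_i^*Q$.
5. Draw $q$ independent uniform indices from $U$ with fresh coins. These machines write their full messages. Let $\hat M$ be the sampled average of $E_i^2$.
6. Replace $P$ by the projector onto the eigenvectors of $\hat M$ with eigenvalue above $64\gamma^2m^{-2/p}$. Go to step 2.
---

The matrices $Y_i$, $\hat M$ and $P$ can all be computed from the board and the coins. Successive subspaces need not be nested.

**Lemma 9** *Let $\gamma\ge\varepsilon\sqrt u$. Algorithm 1 always stops after at most $L$ rounds. With probability at least $1-L\beta$, the residuals $R_i=Z_i-Y_i$ satisfy $v(R)\le17L^{3/2}\gamma$.*

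**Proof** Consider one round. Let $P'$ be the projector chosen in step 6, and let $Q'=I-P'$.

**Claim 1** *We have $\operatorname{rank}P'<m/2$ and $\|Q'\hat MQ'\|_{p/2}\le64\gamma^2$.*

The identity $E_i=PD_i+QD_iP$ writes $E_i$ as a sum of two matrices that are orthogonal in the Frobenius inner product. Since $D_i$ is symmetric, (5) gives

$$\|E_i\|_F^2\le2\|D_iP\|_F^2\le32\gamma^2m^{1-2/p}.$$

The same bound holds for $\operatorname{tr}\hat M$. So fewer than $m/2$ eigenvalues exceed $64\gamma^2m^{-2/p}$. Applying (1) to $Q'\hat MQ'$ gives the second assertion, because the powers of $m$ cancel. This proves the claim.

The initial rank is $d<2^L$, so there are at most $L$ rounds.

**Claim 2** *Conditioned on the earlier rounds, $v(EQ')\le17\sqrt L\,\gamma$ with probability at least $1-\beta$.*

The $E_i$ are fixed before the sample is drawn, and $\|E_i\|_p\le\Delta:=12\delta_j$ by (5). Since $\delta_j=\varepsilon u^{1-1/p}$,

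$$\Delta^2u^{2/p-1}=144\,\varepsilon^2u\le144\gamma^2 .$$

Lemma 8 and Claim 1 now give $v(EQ')^2=\|Q'MQ'\|_{p/2}\le L(128+144)\gamma^2$, which proves the claim.

Let $R_i$ and $R_i'$ be the residuals before and after step 4. Then $R_i'=QR_iQ+E_i$, and so

$$v(R'Q')\le v(QRQQ')+v(EQ')\le v(RQ)+v(EQ').$$

The quantity $v(RQ)$ starts at zero, because initially $Q=0$. With probability at least $1-L\beta$, it grows by at most $17\sqrt L\gamma$ in every round. At termination $Q=I$, so it equals $v(R)$. ■

### 3.4 Halving

Let $\lambda$ be the smallest power of two that is at least $1000\kappa L^{3/2}J^2$. Thus $\lambda^2=O(L^4J^4)$. A bar with subscript $U$ denotes an average over $U$.

---
**Algorithm 2** Estimating the average of layer $j$.

1. Let $U$ contain all $2^J$ machines, and set $T=0$.
2. Let $t=|U|$. If $t\le\lambda^2u$, all machines in $U$ write their full messages; return $T+\bar Z_U$.
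3. Compute $Y=\mathsf{Deflate}(U,\gamma)$ with $\gamma=\varepsilon\sqrt t/\lambda$.
4. Pair up the machines of $U$. Form $U'$ by keeping one member of each pair, using fresh fair coins.
5. Update $T\leftarrow T+\bar Y_U-\bar Y_{U'}$ and $U\leftarrow U'$. Go to step 2.
---

**Correctness.** In step 3 we have $t>\lambda^2u$, so $\gamma\ge\varepsilon\sqrt u$ and Lemma 9 applies. Call a halving *good* if the bound on $v(R)$ in that lemma holds. There are at most $J^2$ halvings over all layers. All of them are good with probability at least $1-J^2L\beta=0.95$.

In each halving,

$$\bar Z_U=\bar Z_{U'}+(\bar Y_U-\bar Y_{U'})+e,\qquad e=\frac1t\sum_{\text{pairs }\{a,b\}}\sigma_{ab}(R_a-R_b).$$

These identities telescope, so the error of a layer is the sum of its terms $e$.

We have $(R_a-R_b)^2\preceq2R_a^2+2R_b^2$. Condition on the history before step 4. If the halving is good, Lemma 1 gives

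$$\mathsf E\|e\|_p\le\kappa\sqrt{2/t}\;v(R)\le25\kappa L^{3/2}\varepsilon/\lambda\le\frac{\varepsilon}{40J^2}.\tag{6}$$

By Markov's inequality, the sum of $\|e\|_p$ over all good halvings is at most $\varepsilon/2$ with probability at least $0.95$.

Hence, with probability at least $0.9$, we know the average of $\pi_0(X_i)$ over the $2^J$ machines within $\varepsilon/2$. Removing the dummy machines and rescaling at most doubles this error. Since $\|X_i-\pi_0(X_i)\|_p\le\varepsilon$, the total error is at most $2\varepsilon$.

**Communication cost.** In step 3, $t'=t/\lambda^2$ is an integer between $1$ and $s$, and $\gamma=\varepsilon\sqrt{t'}$. The short messages in one round of Algorithm 1 therefore cost at most

$$4t\,G(\gamma)=4\lambda^2\,t'G(\varepsilon\sqrt{t'})\le4\lambda^2\Phi .$$

By (4), the full messages in that round cost at most $4q\Phi/u=O(\ln(dL/\beta))\Phi=O(\lambda^2)\Phi$. There are at most $J^2L$ rounds in all. The final step of each layer costs at most $\lambda^2u\cdot4\Phi/u$.

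The total is $O(J^2L\lambda^2)\Phi=O(J^6L^5)\Phi$. This completes the proof of Theorem 5. ■

### 3.5 A One-Round Algorithm

**Theorem 10** *For every $K$ and $p\in[2,\infty]$, averaging with error $2\varepsilon$ can be done with $O(\log^5s\log d)\,\Psi_s(\varepsilon)$ bits, by one simultaneous message from each machine to the coordinator. Without shared coins, it takes one more round and $O(s\log s)$ more bits.*

**Proof** Use the scales $\delta_j=\varepsilon2^{j/2}$. Then the points $\pi_J(X_i)$ cost at most $2\Psi_s(\varepsilon)$ bits in total, and a full message costs at most $4\Psi_s(\varepsilon)/u$.

Run Algorithm 2 with $Y_i=0$ in place of step 3. The triangle inequality for $\|\cdot\|_{p/2}$ gives

$$v(Z)\le\max_i\|Z_i\|_p\le3\varepsilon\sqrt u\le3\varepsilon\sqrt t/\lambda .$$

So the final bound in (6) holds if $\lambda$ is the smallest power of two that is at least $200\kappa J^2$. The cost is $O(J\lambda^2)\Psi_s(\varepsilon)$.

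The survivors of each layer depend only on the coins, so all messages can be sent at once. Alternatively, the coordinator tosses the coins and sends each machine one bit per layer. ■

## 4. Linear Queries

Consider $d$ queries, each of which asks for the mean of a $[-1,1]$-valued function over a data set. Let $K\subseteq[-1,1]^d$ be the set of possible answer vectors. If the machines hold equally many items, answering all queries is averaging in the maximum norm.

This is the case $p=\infty$ for diagonal matrices, since replacing an output by its diagonal does not increase its error. Here the two entropies nearly coincide.

**Theorem 11** *There is an absolute constant $c$ with the following property. For every nonempty $K\subseteq[-1,1]^d$ and $0<\varepsilon\le1$, with $\Lambda=\log^2(4d/\varepsilon)$,*

$$\Omega\big(\Psi_s(c\varepsilon)/\Lambda\big)\le\mathrm{CC}_s(\varepsilon)\le O(\log^5s\log d)\,\Psi_s(\varepsilon/2),$$

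$$\Omega\big(sH(c\varepsilon)/\Lambda\big)\le\mathrm{CC}_s^{\det}(\varepsilon)\le2sH(\varepsilon).$$

**Proof** The upper bounds follow from Theorem 10 and from sending net points.

A set $T$ of coordinates is *$\delta$-shattered* if there are numbers $h_l$ such that, for each $\tau\in\{\pm1\}^T$, some $x^\tau\in K$ satisfies $\tau_l(x^\tau_l-h_l)\ge\delta$ for all $l\in T$. Let $\mathrm{fat}(\delta)$ be the largest size of such a set. Alon et al. (1997) proved that, for an absolute constant $c_0\ge2$,

$$H(c_0\delta)=O\big(\mathrm{fat}(\delta)\log^2(4d/\delta)\big)\qquad(0<\delta\le1).\tag{7}$$

For $\delta>1$ the left side is zero.

*Randomized protocols.* Let $T$ be $3\delta$-shattered, and let $P$ project onto its coordinates. As $\tau$ ranges over a code, the points $x^\tau$ are at $|\cdot|_P$-distance at least $3\delta$. Thus $G(\delta)\ge\mathrm{fat}(3\delta)/8$. Combine this with (7) and Theorem 5.

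*Deterministic protocols.* Let $T$ be $2\varepsilon$-shattered, of size $m=\mathrm{fat}(2\varepsilon)$, and restrict all inputs to the points $x^\tau$. A protocol of cost $b$ has a rectangle of size at least $2^{sm-b}$. On this rectangle, at most $b$ of the $sm$ signs are constant.

If $b<sm/2$, then for some $l\in T$ the sign $\tau_l$ varies on more than $s/2$ sides. The rectangle then contains two inputs whose averages differ by more than $2\varepsilon$ in coordinate $l$, which is impossible. So $b\ge sm/2$, and (7) finishes the proof. ■

For example, suppose that the sketch size is $H(\delta)=\tilde\Theta(\delta^{-a})$ for $\delta$ between $\varepsilon/2$ and a constant, and that $s\le\varepsilon^{-2}$. For small $\varepsilon$, the deterministic cost is $\tilde\Theta(s\varepsilon^{-a})$, and randomization saves a factor $\tilde\Theta(s^{\min\{a/2,1\}})$. The familiar saving of $\sqrt s$ is the case $a=1$.

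## 5. Covariance Sketch

In this section $p=\infty$.

### 5.1 Dense and Sparse Rows

For $2\le\phi\le d$, let $K_\phi$ be the convex hull of the matrices $aa^T$, where $a$ has Euclidean norm at most one and at most $\phi$ nonzero entries. Put

$$h(\delta)=\min\{\sqrt{\phi d}/\delta,\ \phi/\delta^2,\ d^2\}.$$

**Lemma 12** *For $K_\phi$, we have $H(\delta)=0$ if $\delta\ge1$, and $H(\delta)=O(h(\delta)\log^2(d/\delta))$ if $\delta<1$. If $\delta\le1/5$, then $G(\delta)=\Omega(h(\delta))$.*

**Proof** *Upper bound.* For $\delta\ge1$ the zero matrix is a net. Let $\delta<1$. Rounding the entries gives $H(\delta)=O(d^2\log(d/\delta))$.

Write $X\in K_\phi$ as $\mathsf E\,aa^T$, and let $0\le m\le d$. Let the columns of $V$ be the top $m$ eigenvectors of $X$, with eigenvalue matrix $\Sigma$, and let $Q=I-VV^T$. Then $X=V\Sigma V^T+QXQ$, and $\|QXQ\|_\infty\le1/(m+1)$ because $\operatorname{tr}X\le1$.

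The matrix $Q(aa^T-X)Q$ has mean zero, norm at most one, and second moment at most $QXQ$. By Lemma 2(b), for some

$$q=O\Big(\Big(\frac1{(m+1)\delta^2}+\frac1\delta\Big)\log d\Big)$$

there are samples $a_1,\dots,a_q$ such that $X$ is within $\delta/4$ of

$$V\Sigma V^T+Q\Big(\frac1q\sum_la_la_l^T\Big)Q .$$

This expression is determined by $O(md+q\phi)$ numbers in $[-1,1]$ and the supports of the $a_l$. Rounding the numbers to precision $\delta/\mathrm{poly}(d)$ changes it by at most $\delta/4$. We obtain a cover by balls of radius $\delta/2$, and hence

$$H(\delta)=O\big((md+q\phi)\log(d/\delta)\big).$$

The choice $m=0$ gives the term $\phi/\delta^2$. The choice $m=\lfloor\sqrt{\phi/d}/\delta\rfloor$ gives the term $\sqrt{\phi d}/\delta$. If this $m$ exceeds $d$, the term $d^2$ is smaller anyway.

*Lower bound.* Let $f$ be the largest perfect square at most $\phi/2$, so that $f\ge\phi/8$. Set

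$$n=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac f{25\delta^2}\Big\rfloor\Big\},\qquad m=\min\Big\{n,\Big\lfloor\frac{\sqrt{f/n}}{5\delta}\Big\rfloor\Big\}.$$

Then $n\ge f$ and $m\ge1$. If $n=\lfloor d/2\rfloor$, then $mn=\Omega(\min\{d^2,\sqrt{\phi d}/\delta\})$. Otherwise $mn\ge n=\Omega(\phi/\delta^2)$. In both cases $mn=\Omega(h(\delta))$.

For $\tau\in\{\pm1\}^{n\times m}$, let $A_\tau$ have the $mn$ rows

$$\sqrt f\,e_i+\sum_{l\in T}\tau_{li}\,e_{n+l},$$

where $i\le m$ and $T$ ranges over the $n$ cyclic intervals of length $f$ in $\{1,\dots,n\}$. These rows are integral and $\phi$-sparse.

The matrix $X_\tau=A_\tau^TA_\tau/(2fmn)$ lies in $K_\phi$ and has trace one. Its entry in position $(n+l,i)$ is $\sqrt f\,\tau_{li}/(2mn)$. Let $P$ project onto the first $m$ coordinates. For distinct members $\tau,\tau'$ of a code,

$$|X_\tau-X_{\tau'}|_P^2\ge\frac1m\cdot\frac{mn}4\cdot\frac f{m^2n^2}=\frac f{4m^2n}>4\delta^2 .$$

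Therefore $G(\delta)\ge mn/8$. ■

**Theorem 13** *Let $2\le\phi\le d$, $0<\varepsilon\le1/120$ and*

$$\Gamma=\min\{\sqrt{s\phi d}/\varepsilon,\ \phi/\varepsilon^2,\ sd^2\}.$$

*Computing a covariance sketch with error $\varepsilon\|A\|_F^2$ of a matrix with $\phi$-sparse rows requires $\Omega(\Gamma)$ bits, for randomized blackboard protocols with any number of rounds. In the coordinator model, $\tilde O(\Gamma+s)$ bits suffice, after the local squared Frobenius norms and their sum have been exchanged.*

**Proof** For the lower bound, take $t=\min\{s,\lfloor(85\varepsilon)^{-2}\rfloor\}$ and $\delta=17\varepsilon\sqrt t\le1/5$. Give each machine one of the matrices $A_\tau$ from Lemma 12. For a valid sketch $B$, the matrix $B^TB/(2fmns)$ is within $\varepsilon$ of the average of the corresponding $X_\tau$. Lemma 7 gives a cost of

$$\Omega(t\,h(\delta))=\Omega\big(\min\{\sqrt{t\phi d}/\varepsilon,\ \phi/\varepsilon^2,\ td^2\}\big).$$

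This is $\Omega(\Gamma)$ if $t=s$. Otherwise all three terms are $\Omega(\phi/\varepsilon^2)$, so it is again $\Omega(\Gamma)$.

For the upper bound, let machine $i$ hold $A^{(i)}$. Put $w_i=\|A^{(i)}\|_F^2$ and $w=\sum_iw_i$, and assume $w>0$. Machine $i$ simulates $n_i=\lceil sw_i/w\rceil$ virtual machines, each holding

$$\frac s{wn_i}A^{(i)T}A^{(i)}\in K_\phi .$$

Pad with zero inputs to $2s$ virtual machines. Their average is $A^TA/(2w)$. By Theorem 10 and Lemma 12, $\tilde O(\Gamma+s)$ bits give the coordinator a symmetric matrix within $\varepsilon w/3$ of $A^TA$.

The eigenvalues of this matrix are at least $-\varepsilon w/3$. Set to zero those that are at most $2\varepsilon w/3$. The result is positive semidefinite, is within $\varepsilon w$ of $A^TA$, and has rank at most $3/\varepsilon$. Factor it as $B^TB$. ■

For $\phi=d$ and $1/d\le\varepsilon\sqrt s\le1$, the bound is $\Omega(\sqrt s\,d/\varepsilon)$. The algorithm of Huang et al. (2021) is therefore optimal up to logarithmic factors in this range. Outside it, row sampling or sending the local covariance matrices is nearly optimal.

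### 5.2 Sketch Size Does Not Determine the Cost

We embed frequency estimation over $2^k$ items into covariance matrices of dimension $\mathrm{poly}(k/\varepsilon)$.

Let $0<\varepsilon\le1/120$, let $k\ge2\log(1/\varepsilon)$ be an integer, and put $\mu=\varepsilon^2/32$. Choose unit vectors $a_1,\dots,a_{2^k}$ with pairwise inner products at most $\mu$ in absolute value. Normalized random sign vectors achieve this in dimension $d=O(k/\varepsilon^4)$. Let

$$K=\Big\{\sum_lw_la_la_l^T:\ w_l\ge0,\ \sum_lw_l\le1\Big\}.$$

**Theorem 14** *For this set and $\varepsilon\le\delta\le1/7$, we have $H(\delta)=\Theta(k/\delta)$ and $\Omega(1/\delta)\le G(\delta)\le O(\delta^{-1}\log(2/\delta))$. For $s\le\varepsilon^{-2}$,*

$$\mathrm{CC}_s(\varepsilon)=\tilde\Theta\big((k+\sqrt s)/\varepsilon\big).$$

**Proof** For nonnegative weights, the off-diagonal part of the Gram matrix of the vectors $\sqrt{w_l}\,a_l$ has Frobenius norm at most $\mu\sum_lw_l$. Hence

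$$\Big\|\sum_lw_la_la_l^T\Big\|_\infty\le\max_lw_l+\mu\sum_lw_l.\tag{8}$$

*Upper bounds.* Both entropies vanish for $\delta\ge1$. Let $\varepsilon/2\le\delta<1$, so that $\mu\le\delta^2/8$. By (8), rounding all weights down to multiples of $\delta/4$ changes a matrix of $K$ by at most $\delta/2$. There are at most $(2^k+1)^{4/\delta}$ outcomes, so $H(\delta)=O(k/\delta)$.

Fix $P$, and call $l$ *heavy* if $|a_la_l^T|_P\ge\delta/2$. If there are $n$ heavy indices, then (3) and (8) give $n\delta^2/4\le1+\mu n$, so $n\le8/\delta^2$. Deleting the other terms changes a matrix of $K$ by at most $\delta/2$ in $|\cdot|_P$. Rounding the heavy weights then gives a $\delta$-net of size at most $(8/\delta^2+1)^{4/\delta}$.

*Lower bounds.* Let $\varepsilon\le\delta\le1/7$ and $n=\lfloor1/(7\delta)\rfloor$. For $|T|\le n$ put $X_T=\frac1n\sum_{l\in T}a_la_l^T$.

If $l\in T\setminus T'$, then $a_l^T(X_T-X_{T'})a_l\ge1/n-\mu^2>2\delta$. So $H(\delta)\ge\log\binom{2^k}n\ge nk/2$.

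Next fix $n$ of the vectors, and let $P$ project onto their span. For subsets $T\ne T'$ of these vectors given by a code,

$$\|X_T-X_{T'}\|_F^2\ge\frac1{4n}-\mu^2\ge\frac1{9n}.$$

Thus $|X_T-X_{T'}|_P\ge1/(3n)>2\delta$, and $G(\delta)\ge n/8$.

Now apply Theorem 5. The upper bounds give $\Phi_s(\varepsilon/2)=\tilde O((k+\sqrt s)/\varepsilon)$. For the lower bound, take $t=1$ in the $H$ term and $t=\min\{s,\lfloor(119\varepsilon)^{-2}\rfloor\}$ in the $G$ term. ■

Take $k\ge1/\varepsilon$ and $s\le\varepsilon^{-2}$, and compare this set with dense covariance matrices in dimension $k$. Both have sketch size $\tilde\Theta(k/\delta)$ at every accuracy $\varepsilon\le\delta\le1/7$. Averaging costs $\tilde\Theta(k/\varepsilon)$ for the first and $\tilde\Theta(\sqrt s\,k/\varepsilon)$ for the second.

## 6. Conclusion

For every set of symmetric matrices and every Schatten norm with $p\ge2$, two entropy functions of a single input determine the randomized blackboard complexity of averaging, up to polylogarithmic factors and a constant factor in the error. Independent inputs, repeated within groups of machines, are always nearly the hardest. For linear queries and for covariance sketch with dense or sparse rows, the two entropies are comparable and broadcast is unnecessary.

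Three questions remain. First, we do not know whether the cost $\Phi_s$ can be reached in the coordinator model when $G$ is much smaller than $H$, since deflation announces a subspace to all active machines. Second, our proof uses $p\ge2$ in both directions, and a formula for arbitrary norms would need different tools. Third, we have not optimized the logarithmic factors, and we do not know whether the dependence on $\log d$ can be removed.
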